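# Exact Model Integration on Shallow Trees: Tight Time Bounds for Difference Constraints under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Model integration (MI) on a tree-shaped formula can be solved by passing piecewise polynomial messages. The cost is the product of three quantities: the number of pieces, their degree, and the bit length of the numbers. We show that, under the randomized Strong Exponential Time Hypothesis (SETH), every exact solver pays for all three at once in the worst case. Our tight bounds concern CNF formulas of difference constraints with polynomially bounded integer constants.

With $m$ literals, $n$ variables and a tree of fixed height $h\ge2$, message passing can be implemented in time $\tilde O(m^{h+1}n^2)$. Under SETH no polynomial factor can be saved, so the exponent in terms of formula size is exactly $h+3$. On trees of logarithmic height, with polylogarithmically many literals per edge and constants up to $n^\gamma\,\mathrm{polylog}\,n$, the exponent in $n$ is exactly $2+\gamma$, again under SETH. Both lower bounds also hold for a single exact probability or mean. Stars are an exception, and we solve them in time $\tilde O(m^2n^{3/2})$.

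## 1 Introduction

Probabilistic models of real systems must often respect constraints: a parcel arrives after it is sent, or two machines never start within a minute of each other. Weighted model integration [2] expresses inference in such models as integration over the solutions of a logical formula. Its unweighted core, model integration (MI), asks for the volume of the solution set.

Zeng, Yan, Morettin, Vergari and Van den Broeck [1] introduced MP-MI, an exact message passing algorithm for formulas whose primal graph is a tree. They also proved MI #P-hard on paths, and on graphs of treewidth two and logarithmic diameter. These results do not say how fast inference can be on the shallow trees for which MP-MI is designed.

There appears to be much room for improvement. Even with unit slopes and small constants, MP-MI writes down many pieces, each with up to about $n$ coefficients of about $n$ bits. It then returns one number of about $n$ bits. One might hope to keep the polynomials sparse or factored, to share work between pieces, or to avoid long numbers until the end.

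We make two contributions. First, we prove under SETH that no such idea saves a polynomial factor in the worst case, on the first two classes of difference formulas in the table below. The reduction hides one part of a SAT assignment in the pieces, a second in the degree, and a third in the bit length. Second, we give an implementation of MP-MI that attains these bounds, and a faster algorithm for stars.

| Difference formulas with polynomially bounded constants | Time | Optimal exponent under SETH? |
|---|---|---|
| Fixed height $h\ge2$ | $\tilde O(m^{h+1}n^2)$ | Yes |
| Logarithmic height, polylogarithmic edge formulas, constants up to $n^\gamma\,\mathrm{polylog}\,n$ | $\tilde O(n^{2+\gamma})$ | Yes |
| Stars | $\tilde O(m^2n^{3/2})$ | Open |

Section 2 fixes the setting. Section 3 presents the lower bounds and Section 4 the algorithms. Section 5 discusses earlier work. Complete proofs are in the appendices.

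## 2 Background

**Notation.** We write $[s]=\{1,\dots,s\}$ and take logarithms in base two. The notation $\tilde O$ hides polylogarithmic factors. *Time* is measured on a RAM with words of logarithmic length, so long numbers are not free. We use the standard quasi-linear algorithms for multiplication, Taylor shifts, remainder trees, Chinese remaindering and greatest common divisors [8].

**Formulas.** An SMT($\mathcal{LRA}$) formula $\Delta$ is here a CNF of linear inequalities with $n$ real variables and $m$ literal occurrences. Every variable is bounded on both sides by unit clauses, so $n\le m$. Its *primal graph* joins two variables when they share a clause. If this graph is a tree, its *height* is measured from the best root.

A *difference formula* uses only atoms that compare $x$ or $x-y$ with an integer. We write $M$ for the largest absolute value of these integers. The tree benchmarks of [3] are difference formulas with $M=1$.

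**Model integration.** $\mathsf{MI}(\Delta)$ is the volume of the set of solutions, to be returned as a reduced fraction. We ignore null sets throughout. A query $\Phi$ has probability $\mathsf{MI}(\Delta\wedge\Phi)/\mathsf{MI}(\Delta)$.

**Messages.** On a rooted tree, let $\Delta_y$ collect the clauses on $y$ alone, and let $\Delta_{xy}$ collect those on $y$ and its parent $x$. The upward pass of MP-MI computes

$$\mathsf m_y(x)=\int [\![\Delta_{xy}\wedge\Delta_y]\!]\prod_{z\text{ child of }y}\mathsf m_z(y)\,dy .$$

At the root $x$, it integrates the product of the incoming messages over $\Delta_x$. This gives $\mathsf{MI}(\Delta)$.

**The hypothesis.** We use SETH [6] in its randomized form: for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$. Calabro, Impagliazzo, Kabanets and Paturi [7] proved that this statement is equivalent to its restriction to formulas promised to have at most one solution.

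## 3 On the inherent cost of MI on shallow trees

We begin with fixed height. To separate the roles of $m$ and $n$, we consider each polynomial relation between them. For rational $0<\alpha\le1$, let $\mathcal H(h,\alpha)$ be the class of difference formulas whose primal graph is a tree of height at most $h$, with $n\le m^\alpha$ and $M\le m^{h+3}$.

**Theorem 1.** *Assume SETH. For every integer $h\ge2$, rational $0<\alpha\le1$ and $\varepsilon>0$, no algorithm computes MI on $\mathcal H(h,\alpha)$ in time $O(m^{h+1+2\alpha-\varepsilon})$.*

*Sketch of proof.* Split a SAT assignment into three parts $(t,j,l)$. The part $t$ selects one of about $m^{h+1}$ intervals of the root variable. The part $l$ selects one of about $n$ primes $p_l$. The part $j$ selects one of about $n$ residues modulo that prime. Residues enter through the congruence

$$p\int_i^{i+1}f(x)\,dx\equiv-\sum_{\zeta\in\mathbb F_p}f(\zeta)\pmod p,$$

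valid for integers $i$ and integer polynomials $f$ of degree at most $2p-3$.

Each SAT clause sends the root a sum of three terms: a function that reads $t$, a polynomial whose zeros encode $j$, and a long constant whose residues encode $l$. An assignment that violates a clause then contributes zero. The SAT instance is satisfiable exactly when some $p_l$ divides the denominator of one of a few volumes. Appendices B.1 and B.2 give the full proof. ∎

The formulas of Theorem 1 put many literals on some edges. We next consider small local constraints on balanced trees. For rational $\gamma\ge0$, let $\mathcal B(\gamma)$ be the class of difference formulas such that:

- the primal graph is a tree of height at most $(\gamma+2)\log n$;
- each $\Delta_y$ and each $\Delta_{xy}$ has at most $\log^5n$ literals;
- $M\le n^\gamma\log^5n$.

These formulas have size $\tilde O(n)$.

**Theorem 2.** *Assume SETH. For every rational $\gamma\ge0$ and $\varepsilon>0$, no algorithm computes MI on $\mathcal B(\gamma)$ in time $O(n^{2+\gamma-\varepsilon})$.*

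*Sketch of proof.* We use the same reduction, but spread each polynomial over a binary tree. Every edge integrates once, so a node must obtain from its children a derivative of the polynomial it has to send. Leibniz's rule does this with polylogarithmically many cases per node. Appendix B.3 gives the full proof. ∎

For $\gamma=0$, all messages have polylogarithmically many pieces, yet nearly quadratic time is required. In contrast, counting the models of a Boolean formula on a tree of logarithmic height takes time $\tilde O(n)$ by ordinary message passing.

Normalizing does not remove the difficulty.

**Corollary 3.** *Assume SETH. The lower bounds of Theorems 1 and 2 also hold for computing $\Pr(Y>1)$ exactly, and for computing $\mathbb E[Y]$ exactly, for one given variable $Y$ of a formula of positive volume.*

## 4 Message passing at the optimal cost

The bound stated for MP-MI in [1, Theorem 8] is $O(l\,(n^3m^{h})^{h_t})$, where $l$ and $h_t$ are the number of leaves and the height of a pseudo tree. To meet Section 3 we need a sharper one.

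**Messages.** The boundary lines of an edge constraint can be handled one at a time.

**Proposition 4.** *Let $\Delta_{xy}\wedge\Delta_y$ have $c$ literals. With $\tilde O(c^2)$ arithmetic operations and comparisons, one can find at most $c$ affine functions $\ell_i$ and step functions $\sigma_i:\mathbb R\to\{-1,0,1\}$, each with $O(c)$ pieces, such that*

$$\mathsf m_y(x)=\sum_i\sigma_i(x)\,G(\ell_i(x)),$$

*where $G$ is any antiderivative of the product of the messages from the children of $y$.*

**Complexity of MP-MI.** We combine this formula with fast polynomial arithmetic and compute modulo small primes.

**Theorem 5.** *Fix $h\ge1$ and $\gamma\ge0$. The upward pass of MP-MI can be implemented so that it computes MI*

1. *with $\tilde O(m^{h+1}n)$ arithmetic operations and comparisons, on SMT($\mathcal{LRA}$) formulas whose primal graph is a tree of height at most $h$;*
2. *in time $\tilde O(m^{h+1}n^2)$, on those among them that are difference formulas with $M\le m^{O(1)}$;*
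3. *in time $\tilde O(n^{2+\gamma})$, on $\mathcal B(\gamma)$.*

Parts 2 and 3 match Theorems 1 and 2.

**Stars.** At height one, neighboring pieces of the root's integrand share most of their linear factors. This can be exploited, so the condition $h\ge2$ in Theorem 1 is necessary.

**Proposition 6.** *For difference formulas with $M\le m^{O(1)}$ whose primal graph is a star, MI can be computed in time $\tilde O(m^2n^{3/2})$.*

## 5 Related Work

The closest works are [1] and the papers surrounding it. Zeng and Van den Broeck [3] established tractability at fixed height. They also encoded Boolean variables and monomial weights by auxiliary real variables, which we adapt in Appendix A. The message passing scheme was extended to weights in [4]. Our count of pieces uses the same recurrence as [4, Proposition 22]. The hardness results of [1, 5] concern long paths or graphs with cycles. Our path gadget is a variant of the subset sum chain in [1]. We know of no published lower bound that determines the polynomial exponent on shallow trees.

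For general polytopes, Dyer and Frieze [9] proved that computing the volume is #P-hard, and Lawrence [10] showed that the answer can be superpolynomially long. In our classes the answer has only $\tilde O(n)$ bits.

Splitting a SAT assignment into blocks and listing each block follows Williams [11]. Proving tightness for each polynomial relation between parameters follows Bringmann and Künnemann [12]. Viewing the coefficient of $x^{p-1}$, or a sum over $\mathbb F_p$, as an integral is a classical idea; see Rimányi and Varchenko [13]. Brightwell and Winkler [14] work modulo primes in their hardness proof for linear extensions. Chinese remaindering also appears in SETH reductions that compress the coordinates of a vector [15, 16]. In our reduction each prime represents a different partial assignment, and this makes bit length a multiplicative factor in the lower bound.

## 6 Conclusions

Under SETH, message passing has the optimal time exponent on $\mathcal H(h,\alpha)$ for $h\ge2$, and on $\mathcal B(\gamma)$. On these classes, no other representation of messages can save a polynomial factor in the worst case.

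The lower bounds apply to any exact solver for SMT($\mathcal{LRA}$), but our matching time bounds are for difference constraints. For arbitrary slopes we bound only the number of arithmetic operations. The reductions use disjunctions and exact answers, so they do not cover convex formulas or low-precision approximation. The optimal exponent for stars remains open.

## Appendix A. Reduction From Labelled Formulas to MI

A *labelled formula* is a rooted tree of variables. Each variable has a label from its own finite set and a real part in $(-R,R)$. Each edge carries, for every pair of labels, a CNF of difference atoms in the two real parts, possibly the constant false. The root carries such a CNF in its own real part for each of its labels. Volumes and messages sum over labels and integrate over real parts.

A variable has one label unless we say otherwise. We always choose the integer $R$ larger than the absolute values of all constants and feasible real parts, so it truncates nothing.

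**Removing labels.** Number the labels $0,1,\dots$ and represent label $\sigma$ with real part $x$ by the real number $x+2R\sigma$. Each label then occupies its own window of length $2R$. Bound each variable to the union of its windows. Shift each clause accordingly, and add at most four literals that satisfy it when a variable lies outside the relevant window. Add one valid clause on each edge, so that the primal graph is the whole tree.

The result is a difference formula with the same tree and volume. If each variable has at most $\Lambda$ labels, then $M=O(\Lambda R)$, and an edge with $c$ literals in total now has $O(c+\Lambda^2)$.

**Gadgets.** Fix an integer $D$. A *gadget for $f$* is a subtree attached to a variable $x$ by one edge, whose message is $f(x)$ on $(0,D)$. Its height includes that edge. A *leaf of length $f$* is a leaf $z$ constrained by $0<z<f$, and its message is $f$. Membership of $y$ or $x-y$ in a union of $g$ disjoint intervals is a CNF with $2g$ literals: two bounds, and one clause for each gap.

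**Claim 7.** *Take gadgets for $f_1,\dots,f_g$, a labelled variable $x$, and a set $I_\sigma\subseteq[g]$ for each label $\sigma$ of $x$. The gadgets can be merged into one subtree below $x$ whose message under label $\sigma$ is $\sum_{i\in I_\sigma}f_i(x)$. Its height is the largest of their heights. Its top variable has the labels of all their top variables, and every other variable gains one label.*

*Proof.* Identify the top variables and take the disjoint union of their label sets. Between $\sigma$ and a label from gadget $i$, use the constraint of that gadget if $i\in I_\sigma$, and false otherwise.

Give every lower variable $z$ of gadget $i$ a fresh label *off*. If the parent of $z$ has one of its original labels from gadget $i$, forbid *off* and keep the original constraint. Otherwise require that $z$ is *off* and lies in $(0,1)$. A subtree that is *off* contributes a factor of one. Summing over the labels of the top variable proves the claim. ∎

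## Appendix B. Proofs

### B.1 The reduction shared by THEOREMS 1 and 2

Fix $k$. Let $\Psi$ be a $k$-CNF with at most one solution and $d\ge1$ distinct clauses. Split its variables into blocks of sizes $a,b,b$. Each theorem will choose $a=O(b)$, a path length $1\le H=O(b)$, and an integer shift $A\ge0$. Then $d=O(b^k)$. We assume that $b$ is large. In B.1–B.3, $\tilde O$ hides factors polynomial in $b$.

Put $T=2^a$ and $s=2^b$. Write an assignment as $(t,j,l)$, where the binary digits of $t\in\{0,\dots,T-1\}$ give the first block, and $j,l\in[s]$ index the assignments of the other two. For clause $r$, define:

- $u_r(t)$, the number of its literals that $t$ makes true;
- $J_r$, the set of those $j$ that make none of its literals true;
- $w_r(l)$, the number of its literals that $l$ makes true.

Clause $r$ is violated exactly when $u_r(t)=w_r(l)=0$ and $j\in J_r$.

Let $Z=dsb^2$. Since $\log Z=O(b)$, the prime number theorem gives $s$ distinct primes $p_1,\dots,p_s$ in $(2Z,3Z]$. A sieve finds them in time $\tilde O(s)$. Put

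$$\zeta_j=-(A+Z+j),\qquad W(x)=\prod_{i\in[3Z]\setminus(Z,Z+s]}(x+A+i).$$

Finally, let $K=2H+1$ and let $D$ be the least power of two with $D\ge KT$. Call $(Kt,\,Kt+H+1)$ the *cell of $t$*. Let $\beta$ be the convolution of $H+1$ copies of the indicator of $(0,1)$. It is supported on $[0,H+1]$.

**Claim 8.** *There is a gadget for $\sum_{t<T}\beta(x-Kt)$. For each literal on the first block, there is a gadget whose message on the cell of each $t$ is the truth value of that literal under $t$. All these gadgets are paths of height $H$, with $O(2^{\lceil a/(H+1)\rceil})$ literals per edge and constants $O(D)$.*

*Proof.* Divide the $a$ bit positions evenly into groups $0,\dots,H$. Let $S_i$ be the set of nonnegative integers whose bits vanish outside group $i$. For a literal, keep in the relevant $S_i$ only the integers that satisfy it. Each element of $S=S_0+\dots+S_H$ has a unique representation as such a sum.

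For an interval $I$ of length at most $K$, take a path $x=y_0,y_1,\dots,y_H$ with constraints

$$y_{i-1}-y_i\in KS_i+(0,1)\quad(i\in[H]),\qquad y_H\in KS_0+I .$$

Its message is a convolution of indicators. It equals $\sum_{t\in S}(\mathbf 1_I*\rho)(x-Kt)$, where $\rho$ is the density of a sum of $H$ independent uniform variables on $(0,1)$.

Taking $I=(0,1)$ gives the first gadget. For the second, take $I=(-H,H+1)$. Then $\mathbf 1_I*\rho$ equals one on $(0,H+1)$ and vanishes outside $(-H,2H+1)$. As $K=2H+1$, the term of $t$ is one on its own cell and zero on every other cell. ∎

Each theorem will supply three more ingredients.

- **(G1)** A gadget for $x+A+i$, for each $i\in[3Z]$.
- **(G2)** A gadget for any given nonnegative integer.
- **(G3)** For each clause $r$ and each $\lambda\in[d+1]$, a gadget for $\lambda(F_r(x)+c_r)$. Here $F_r\in\mathbb Z[x]$ has degree at most $s(b+2)$, and $c_r$ is a rational whose denominator is prime to $p_1\cdots p_s$. Neither depends on $\lambda$. For all $j,l$, we require that $F_r(\zeta_j)\equiv0\pmod{p_l}$ if and only if $j\in J_r$.

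For each $\lambda\in[d+1]$ we build a formula $\Delta_\lambda$. Chinese remaindering gives integers $0\le N_r<p_1\cdots p_s$, of $O(sb)$ bits each, with

$$N_r\equiv w_r(l)-\lambda c_r\pmod{p_l}\qquad\text{for all }l. \tag{1}$$

The root $x$ ranges over $(0,D)$. Attach to it the first gadget of Claim 8 and one gadget (G1) for each factor of $W$. For each clause $r$, use Claim 7 to attach the sum of the following at most $k+2$ gadgets: those for its literals on the first block, its gadget (G3), and the gadget for $N_r$. The first gadget of Claim 8 vanishes outside the cells, so

$$\mathsf{MI}(\Delta_\lambda)=\sum_{t<T}\int\beta(x-Kt)\,f_t(x)\,dx,\qquad f_t=W\prod_{r=1}^d\bigl(u_r(t)+\lambda F_r+\lambda c_r+N_r\bigr). \tag{2}$$

Call a rational *$p$-integral* if its denominator is prime to $p$. Congruences below are between such rationals.

**Claim 9.** *Let $p$ be a prime and $i$ an integer. Let $f$ be a polynomial of degree at most $2p-3$ with $p$-integral coefficients. Then $p\int_i^{i+1}f$ is $p$-integral and congruent to $-\sum_{\zeta\in\mathbb F_p}f(\zeta)$ modulo $p$.*

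*Proof.* By linearity take $f=x^e$, so that

$$p\int_i^{i+1}f=\frac p{e+1}\bigl((i+1)^{e+1}-i^{e+1}\bigr).$$

If $e=p-1$, this is congruent to $1$ by Fermat's little theorem. Otherwise $p\nmid e+1$, and it is congruent to $0$. The sum $\sum_\zeta\zeta^e$ is $-1$ when $e$ is a positive multiple of $p-1$, and is $0$ otherwise. The only such multiple up to $2p-3$ is $p-1$. ∎

We now apply this claim to every cell.

**Claim 10.** *For $p=p_l$, the number $p\,\mathsf{MI}(\Delta_\lambda)$ is $p$-integral, and*

$$p\,\mathsf{MI}(\Delta_\lambda)\equiv-(H+1)\sum_{t<T}\sum_{j\in[s]}W(\zeta_j)\prod_{r=1}^d\bigl(u_r(t)+w_r(l)+\lambda F_r(\zeta_j)\bigr)\pmod p. \tag{3}$$

*Moreover, $W(\zeta_j)\not\equiv0\pmod p$ for every $j$.*

*Proof.* For $0\le i\le H$, the function $\beta$ agrees on $(i,i+1)$ with the polynomial

$$\beta_i(x)=\frac1{H!}\sum_{e=0}^i(-1)^e\binom{H+1}e(x-e)^H .$$

Its coefficients are $p$-integral. As polynomials,

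$$\sum_{i=0}^H\beta_i(x)=\frac{H+1}{H!}\sum_{e=0}^H(-1)^e\binom He(x-e)^H=H+1,$$

because the $H$-th finite difference of $x^H$ is $H!$.

The degree of $\beta_i(x-Kt)f_t(x)$ is at most $H+3Z+ds(b+2)\le4Z-1\le2p-3$. Apply Claim 9 to each unit interval in (2) and sum over $i$. This gives

$$p\,\mathsf{MI}(\Delta_\lambda)\equiv-(H+1)\sum_{t<T}\sum_{\zeta\in\mathbb F_p}f_t(\zeta).$$

Since $p\le3Z$, every residue has the form $-(A+i)$ with $i\in[3Z]$. Hence $W$ vanishes at every residue other than $\zeta_1,\dots,\zeta_s$, and these $s$ residues are distinct. The factors of $W(\zeta_j)$ are integers $i-Z-j$ with $0<|i-Z-j|<2Z<p$, so $W(\zeta_j)\not\equiv0$. Substituting (1) yields (3). ∎

**Claim 11.** *$\Psi$ is satisfiable if and only if, for some $\lambda\in[d+1]$, the denominator of $\mathsf{MI}(\Delta_\lambda)$ has a common factor with $p_1\cdots p_s$.*

*Proof.* The prime $p_l$ divides that denominator exactly when (3) is nonzero. If $(t,j,l)$ violates clause $r$, then the $r$-th factor of its term in (3) vanishes. Thus all the sums vanish when $\Psi$ is unsatisfiable.

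Now let $(t,j,l)$ be the unique solution. Modulo $p_l$, only the term $(t,j)$ can be nonzero. For each $r$, either $1\le u_r(t)+w_r(l)\le k<p_l$ or $F_r(\zeta_j)\not\equiv0$. The product over $r$ is therefore a nonzero polynomial in $\lambda$ over $\mathbb F_{p_l}$, of degree at most $d$. It is nonzero at one of the $d+1$ distinct residues $1,\dots,d+1$. The factors $H+1$ and $W(\zeta_j)$ are nonzero as well. ∎

So $d+1$ calls to an MI solver decide $\Psi$. For a randomized solver, each call is repeated $O(\log(d+1))$ times and the majority answer is taken. In both constructions below, $n=\tilde O(s)$ and $M=s^{O(1)}$, so the answers have $\tilde O(s)$ bits (see B.6). Given the residues of the $c_r$, computing the $N_r$ and the final greatest common divisors takes time $\tilde O(s)$.

### B.2 THEOREM 1 (fixed height)

Add $O(1)$ variables to $\Psi$, fixed by unit clauses, so that it has $(h+1+2\alpha)\kappa$ variables with $\kappa$ and $\alpha\kappa$ integers. Set

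$$a=(h+1)\kappa,\qquad b=\alpha\kappa,\qquad q=2^\kappa,\qquad H=h,\qquad A=sD .$$

Then $s=q^\alpha\le q$ and $D=O(q^{h+1})$. The gadgets of Claim 8 have $O(q)$ literals.

For (G1), use a leaf of length $x+A+i$.

For (G2), suppose the integer has $L$ bits, numbered from zero. Let a child $y$ range over those intervals $(i,i+1)$ for which bit $i$ is one. For each $g\in[L-1]$, give $y$ a leaf of length two if $y>g$, and of length one otherwise. On $(i,i+1)$ these leaves have product $2^i$, so the message is the given integer. This gadget has height two and $O(L)$ literals.

Ingredient (G3) needs more care. Leaves can create a product of linear factors at a child, but the edge to the root integrates this product and loses its zeros. We undo the integration with an exact differentiation formula.

**Claim 12.** *(G3) can be realized with height two and $O(s)$ variables and literals. All residues $c_r\bmod p_l$ can be computed in total time $\tilde O(s^3)$.*

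*Proof.* Let $V(y)=\prod_{j\in J_r}(y+A+Z+j)$, which has degree at most $s$. Interpolate $\theta\mapsto V(x+\theta D)$ at the nodes $-s,\dots,s$ and differentiate Lagrange's formula at $\theta=0$. The basis polynomial of node $0$ is even and contributes nothing. We obtain the classical central difference formula

$$D\,V'(x)=\sum_{0<|i|\le s}e_i\,V(x+iD),\qquad e_i=\frac{(-1)^{i-1}}{i}\cdot\frac{(s!)^2}{(s-i)!\,(s+i)!}. \tag{4}$$

Let the child $y$ range over the following intervals, one for each $i$ with $0<|i|\le s$:

$$(iD,\ iD+x)\ \text{ if }e_i>0,\qquad(iD+x,\ iD+D)\ \text{ if }e_i<0 .$$

To express this, bound $y$ to $(-sD,(s+1)D)$ and exclude $(0,D)$. Then add for each $i$ the clause $(y<iD)\vee(y>iD+D)\vee(y-x<iD)$, with the last literal reversed when $e_i<0$.

Attach three kinds of leaves to $y$:

1. One leaf of length $\lambda$.
2. For each $j\in J_r$, a leaf of length $y+A+Z+j$. These lengths are positive because $y>-A$, and their product is $V(y)$.
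3. For each $g\in[s-1]$, a leaf of length $g(s-g)$ if $|i|>g$, and of length $(g+1)(s+g+1)$ otherwise. Here $i=\lfloor y/D\rfloor$, so the condition $|i|>g$ is $(y<-gD)\vee(y>(g+1)D)$.

We have

$$|e_{-i}|=|e_i|,\qquad|e_1|=\frac s{s+1},\qquad\frac{|e_{g+1}|}{|e_g|}=\frac{g(s-g)}{(g+1)(s+g+1)} .$$

For $|i|=1$, the leaves of the third kind have product $(2s)!/(s+1)$. By induction on $|i|$, their product is always $C|e_i|$, where $C=(2s)!/s$.

For $e_i<0$, write the integral over $(iD+x,iD+D)$ as the integral over $(iD,iD+D)$ minus the integral over $(iD,iD+x)$. Put $c'=\sum_{e_i<0}C|e_i|\int_{iD}^{iD+D}V$. By (4), the message is

$$\lambda C\sum_i e_i\int_0^xV(\theta+iD)\,d\theta+\lambda c'=\lambda\bigl(CD\,V(x)-CD\,V(0)+c'\bigr).$$

Take $F_r=CD\,V$ and $c_r=c'-CD\,V(0)$. The numbers $C|e_i|$ are integers, so the denominator of $c_r$ has no prime factor above $s+1$. The integer $CD$ has no prime factor above $2s$. Finally, $V(\zeta_j)=\prod_{j'\in J_r}(j'-j)$ vanishes modulo $p_l$ exactly when $j\in J_r$. This proves (G3).

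Expanding $V$ and evaluating its antiderivative at $O(s)$ points takes $O(s^2)$ operations in $\mathbb F_{p_l}$. There are $ds$ pairs $(r,l)$, which gives the time bound. ∎

Since $h\ge2$, the formula $\Delta_\lambda$ has height at most $h$. Each variable has $O(k)$ labels, and $R=O(sD+Z)=O(q^{h+2})$ suffices. After removing labels, we have $n=\tilde O(q^\alpha)$ variables, $\tilde O(q)$ literals and $M=O(q^{h+2})$. Repeat a unit clause until $m\ge\max(q,n^{1/\alpha})$. Then $m=\tilde O(q)$ still holds, and $\Delta_\lambda\in\mathcal H(h,\alpha)$ for large $q$.

The construction takes time $\tilde O(q+s^3)\le\tilde O(q^{h+1})$. By Claim 11, an algorithm violating Theorem 1 would decide $\Psi$ in time

$$\tilde O\bigl(q^{h+1+2\alpha-\varepsilon}+q^{h+1}\bigr).$$

There are $q^{h+1+2\alpha}$ assignments, and the saving in the exponent does not depend on $k$. By [7], this contradicts SETH. ∎

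### B.3 THEOREM 2 (balanced trees with small constraints)

Pad $\Psi$ as before so that it has $(2+\gamma)b+1$ variables, with $b$ and $\gamma b$ integers. Set $a=H=\gamma b+1$ and $A=0$. Then $D=O(b\,s^\gamma)$, and the gadgets of Claim 8 have $O(1)$ literals per edge.

**Claim 13.** *Let $L\ge2$ be a power of two. Every integer $0\le N<2^L$ has a gadget of height $\log L+1$ with $O(L\log L)$ variables. It uses $O(1)$ labels per variable, $O(1)$ literals per edge, and constants at most two.*

*Proof.* Take a complete binary tree whose leaves are the bit positions. Each node is a variable with real part in $(0,1)$. Inner nodes have the labels *low*, *high* and *idle*. A bit position has the label *idle*, and also the label *on* if that bit of $N$ is one.

Forbid *idle* at the top node. Require every other node to be non-idle exactly when its parent's label, *low* or *high*, points to it. Give each inner node that covers $2g$ positions $g$ extra leaves, of length two under *high* and of length one otherwise.

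The valid labellings correspond to the one-bits of $N$, and the labelling of bit $i$ has volume $2^i$. ∎

This gives (G2). For (G1), use Claim 7 to add a leaf of length $x$ and the gadget for $i$.

**Claim 14.** *(G3) can be realized with $c_r=0$, height $b+O(\log b)$ and $\tilde O(s)$ variables. It uses $O(b^2)$ labels per variable, $O(1)$ literals per pair of labels, and constants $O(b)$.*

*Proof.* Put $\varphi_j=x^{b+1}(x+Z+j)$ for $j\in J_r$, and $\varphi_j=x^{b+1}$ for the other $j\in[s]$. Let $F_r=\prod_j\varphi_j$. Its degree is at most $s(b+2)$, and

$$F_r(\zeta_j)=\zeta_j^{\,s(b+1)}\prod_{j'\in J_r}(j'-j).$$

Since $0<|\zeta_j|<p_l$, this vanishes modulo $p_l$ exactly when $j\in J_r$.

Place the $\varphi_j$ at the leaves of a complete binary tree of depth $b$, and let $P_v$ be the product of those below node $v$. Write $P^{[e]}=P^{(e)}/e!$. We prove the following statement from the leaves upward:

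> If $v$ has depth $i$, and each label of a variable $x$ names an order $0\le e\le i$, then one can attach a subtree to $x$ whose message under that label is $P_v^{[e]}(x)$.

Suppose that $v$ is a leaf. For $e\le b$, the polynomial $P_v^{[e]}$ is a sum of at most two monomials $cx^g$, where $1\le g\le b+2$ and $c$ is a positive integer of $O(b)$ bits. A gadget for $cx^g$ consists of a child $0<y<x$ with $g-1$ leaves of length $y$ and the gadget of Claim 13 for $gc$. Claim 7 merges these $O(b)$ gadgets into the required subtree. It has height $O(\log b)$ and size polynomial in $b$.

Suppose that $v$ has children $v',v''$. Introduce a variable $y$ whose labels are the pairs $(e',e'')$ of nonnegative integers with $1\le e'+e''\le i+1$. When the parent names $e$, require $e'+e''=e+1$ and $0<y<x$. Attach to $y$ a leaf of length $e'+e''$, the subtree for $v'$ with order $e'$, and the subtree for $v''$ with order $e''$. By Leibniz's rule, the message is

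$$(e+1)\int_0^x\sum_{e'+e''=e+1}P_{v'}^{[e']}P_{v''}^{[e'']}=(e+1)\int_0^xP_v^{[e+1]}=P_v^{[e]}(x).$$

The last step uses $P_v^{[e]}(0)=0$, which holds because $x^{b+1}$ divides $P_v$.

At the top node, take order zero, and attach the gadget of Claim 13 for $\lambda$ to its variable. Each node of the binary tree is used once, which gives the stated bounds. ∎

The formula $\Delta_\lambda$ has $s\le n=\tilde O(s)$ variables and height at most $\max(\gamma b+1,\ b+O(\log b))$. We may take $R=O(b\,s^\gamma)$. After removing labels, each edge and each variable carries $O(b^4)$ literals, and $M=O(b^3s^\gamma)$. Since $b\le\log n$, we have $\Delta_\lambda\in\mathcal B(\gamma)$ for large $b$.

The construction takes time $\tilde O(s)$. An algorithm violating Theorem 2 would therefore decide $\Psi$ in time $\tilde O(s^{2+\gamma-\varepsilon}+s)$, while $\Psi$ has $2s^{2+\gamma}$ assignments. As before, this contradicts SETH. ∎

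### B.4 COROLLARY 3 (probabilities and means)

Before removing labels from $\Delta_\lambda$, give every variable, including the root, a fresh label *off* with real part in $(0,1)$. Require a child to have this label exactly when its parent does. The volume becomes $1+\mathsf{MI}(\Delta_\lambda)$.

Attach to the root a leaf $Y$ that lies in $(1,2)$ when the root is *off*, and in $(0,1)$ otherwise. Then

$$\Pr(Y>1)=\frac1{1+\mathsf{MI}(\Delta_\lambda)},\qquad\mathbb E[Y]=\frac12+\Pr(Y>1).$$

Either value determines $\mathsf{MI}(\Delta_\lambda)$. All size and height estimates in B.2 and B.3 remain valid. ∎

### B.5 PROPOSITION 4 (messages along one edge)

Let $y=\ell_i(x)$ be the distinct boundary lines of the atoms that involve $y$. Let $\sigma_i(x)$ be the truth value of $\Delta_{xy}\wedge\Delta_y$ just below the point $(x,\ell_i(x))$, minus its truth value just above that point.

For all but finitely many $x$, the values $\ell_i(x)$ are distinct and the feasible values of $y$ form finitely many bounded intervals. Their upper endpoints have $\sigma_i=1$, their lower endpoints have $\sigma_i=-1$, and all other lines have $\sigma_i=0$. This proves the formula.

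Along either side of a fixed line, each literal changes its truth value at most once. Sort these changes and sweep along the line. For each side, maintain the number of true literals in every clause and the number of false clauses. This finds $\sigma_i$, which has $O(c)$ pieces, in $\tilde O(c)$ operations. There are at most $c$ lines. ∎

### B.6 THEOREM 5 (complexity of message passing)

*Part 1.* Let $n_y$ count the variables in the subtree at $y$. Let $m_y$ count its literals, including those on the edge above $y$. The message $\mathsf m_y$ has degree at most $n_y$.

If the subtree has height $i$, then $\mathsf m_y$ has $O(m_y^{i+2})$ pieces. Indeed, by induction the product of the incoming messages has $O(m_y^{i+1})$ pieces. So does each of the at most $m_y$ summands in Proposition 4.

Multiply the incoming messages in $O(\log n)$ rounds of pairwise products, and integrate from left to right to obtain $G$. Perform the affine substitutions piece by piece. Add the summands by sorting all their breakpoints and accumulating the changes of polynomial. Each piece costs $\tilde O(n)$ operations.

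A non-root variable has $i\le h-1$, so it costs $\tilde O(m_y^{h+1}n)$ operations. The values $m_y$ at any one depth sum to at most $m$. The final product and integral at the root involve $O(m^{h+1})$ pieces. The total is $\tilde O(m^{h+1}n)$.

*Part 2.* The hyperplanes on which a variable, or a difference of two variables, is an integer cut $\mathbb R^n$ into simplices of volume $1/n!$. A difference formula is constant on each simplex. Hence $n!\,\mathsf{MI}(\Delta)$ is an integer between $0$ and $n!\,(2M)^n$, and it has $\tilde O(n)$ bits.

Every $\ell_i$ is an integer, or $x$ plus an integer. By induction, all breakpoints are integers of $O(\log m)$ bits, and we store them exactly. Only breakpoints are compared. The polynomial operations divide only by products of integers up to $n$. We can therefore keep the coefficients modulo any prime above $2n$.

Run Part 1 modulo each of the first $\tilde O(n)$ such primes, and recover $n!\,\mathsf{MI}(\Delta)$ by Chinese remaindering. The total time is $\tilde O(m^{h+1}n^2)$.

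*Part 3.* Messages are needed only on $[-M,M]$, where they have at most $2M$ pieces because their breakpoints are integers. Each edge has polylogarithmically many literals. Thus variable $y$ costs $\tilde O(Mn_y)$ operations. Logarithmic height gives $\sum_yn_y=O(n\log n)$. Using $\tilde O(n)$ primes as in Part 2, the time is $\tilde O(Mn^2)=\tilde O(n^{2+\gamma})$. ∎

### B.7 PROPOSITION 6 (stars)

By Proposition 4, the leaf messages are piecewise linear, have $O(m^2)$ breakpoints in total, and can be found in $\tilde O(m^2)$ operations. Treat the root's own constraint as one more factor. Sort the breakpoints within the root's range, allowing intervals of length zero for ties, so that one factor changes at a time.

Group the intervals into $O(m^2/g)$ blocks of at most $g=\lceil\sqrt n\rceil$ consecutive intervals. On the $i$-th interval of a block, the integrand is $PQ_i$, where $P$ is the product of the factors that do not change within the block and $\deg Q_i\le g$. Computing $P$ and all the $Q_i$ costs $\tilde O(n+g^2)$ operations.

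Let $P_0=P$ and let $P_{e+1}$ be the antiderivative of $P_e$ that vanishes at zero. Integration by parts shows that

$$\sum_{e=0}^g(-1)^eP_{e+1}\,Q_i^{(e)}$$

is an antiderivative of $PQ_i$.

Only $P_{g+1}$ needs to be formed, which amounts to rescaling the coefficients of $P$. The values $P_1(\xi),\dots,P_{g+1}(\xi)$ are obtained by a Taylor shift of $P_{g+1}\bmod(x-\xi)^{g+1}$. One remainder tree gives these remainders at all $O(g)$ endpoints $\xi$ in $\tilde O(n+g^2)$ operations. The derivatives of each $Q_i$ at its two endpoints cost $\tilde O(g)$ more.

Each block thus costs $\tilde O(n)$ operations, for a total of $\tilde O(m^2\sqrt n)$. All divisions are by products of integers up to $2n$. Chinese remaindering as in B.6 gives time $\tilde O(m^2n^{3/2})$. ∎
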